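# The mirror step-down procedure controls the median of the false discovery proportion under equicorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hemerik (2025a) proposed a step-down procedure for noninferiority and equivalence testing that estimates the number of false discoveries by counting statistics on the wrong side of the margin. Its finite-sample guarantee requires the statistics of the true hypotheses to be independent of those of the false ones. This excludes any design in which all candidates are compared with one reference group. We ask which guarantees survive such a shared error. For one-sided hypotheses, we prove that the unmodified procedure controls the median of the false discovery proportion (FDP) whenever the shared error is symmetric and unimodal and the individual errors are i.i.d., symmetric and log-concave. This holds for every number of hypotheses and all means, and it covers normal statistics with any common correlation in $[0,1)$. Neither shape condition can be dropped. The procedure's other two guarantees fail for equicorrelated normal statistics: control need not be simultaneous over stricter thresholds, and in equivalence testing the worst-case probability that the FDP exceeds its target is exactly $3/4$.

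*keywords:* Equicorrelation, equivalence testing, false discovery proportion, log-concavity, noninferiority testing, shared control.

## 1 Introduction

Suppose that many new crop varieties or treatments are each compared with one reference, in order to show that most of them are not much worse. Every estimated difference then contains the sampling error of the reference group. This error moves the statistics of true and false hypotheses together, and it does not average out as the number of hypotheses grows.

Hemerik (2025a) developed a procedure for problems in which most hypotheses are expected to be false. It uses large negative statistics as a mirror for false positive ones, and it needs no null distribution or variance estimate. Its aim is *mFDP control*: the false discovery proportion should exceed a chosen $\gamma\in[0,1)$ with probability at most $1/2$.

A shared error looks dangerous for such a method. An upward shift creates false discoveries and also removes the negative statistics that should reveal them. This paper determines whether the procedure remains valid.

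### 1.1 Existing results

Hemerik (2025a, Theorem 5.1) proves mFDP control when the null statistics are jointly symmetric and independent of the others. The result covers directional and equivalence testing, simultaneously over all stricter thresholds. Without the independence, that paper gives an asymptotic result in which the non-null statistics diverge. Its simulations use homogeneously correlated normal data, to which the finite-sample theorem does not apply, and no violation is reported.

Similar independence conditions occur in related step-down methods (Romano and Wolf, 2007; Hemerik, 2025b). The sign-counting methods of Barber and Candès (2015) and Luo et al. (2023) require the null signs to be conditionally independent fair coins. Some procedures do allow a shared error. That of Lehmann and Romano (2005) needs valid $p$-values, and that of Hemerik, Solari and Goeman (2024) needs a family of envelopes fixed in advance. Both were less powerful in the simulations of Hemerik (2025a).

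Two results suggest that equicorrelation should break the procedure. Delattre and Roquain (2015, Fact 3.4) found numerically that the oracle Romano–Wolf step-down method fails for equicorrelated normal statistics. Zhang (2026, Theorem 1) proved that the false discovery rate of the knockoff+ threshold tends to $1/2$ under the global null, for every fixed positive equicorrelation.

### 1.2 Contributions

Our main result is that the directional procedure is nevertheless valid in finite samples, without any correction. The means are arbitrary, and the user need not know the error distributions or the correlation. We also show where validity ends. For equicorrelated normal statistics, the worst-case error probabilities are as follows.

| Hypotheses | Error event | Worst case |
|---|---|---|
| Directional | $FDP>\gamma$ at the chosen threshold | $1/2$, for all $\gamma,\rho\in[0,1)$ |
| Directional | $FDP>\gamma$ at that or a stricter threshold | at most $3/4$; above $1/2$ for $\gamma=0.1$ and some $\rho$ |
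| Equivalence | $FDP>\gamma$ at the chosen threshold | $3/4$, for all $\gamma,\rho\in(0,1)$ |

The second row explains why a new proof is needed. The existing argument bounds the probability of the simultaneous error event, and that bound is false here.

### 1.3 Setup of this paper

Section 2 recalls the procedure and Section 3 states the model. Section 4 contains the main theorem and Section 5 the results on its limits. Proofs are in the Appendix.

## 2 The existing procedure

Let $T_1,\dots,T_m$ be test statistics with centres of symmetry $\mu_1,\dots,\mu_m$. We attach a score $Z_j$ to each hypothesis.

- In *directional testing*, $H_j:\mu_j\le\delta_j$ and $Z_j=T_j-\delta_j$.
- In *equivalence testing*, $H_j:|\mu_j|\ge\delta_j$ with $\delta_j>0$, and $Z_j=\delta_j-|T_j|$.

Let $\mathcal N$ index the true hypotheses. For $t\ge0$, put
$$R(t)=|\{j:Z_j>t\}|,\qquad R^-(t)=|\{j:Z_j<-t\}|,\qquad V(t)=|\{j\in\mathcal N:Z_j>t\}|,$$
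and $FDP(t)=V(t)/(R(t)\vee1)$. The procedure rejects all $H_j$ with $Z_j>s$, where
$$s=\sup\{t\ge0:R^-(t)>\gamma R(t)\}.$$
The supremum of an empty subset of $[0,\infty)$ is taken to be $0$.

In words, the scores are read in order of decreasing absolute value. Reading stops as soon as the number of negative scores exceeds $\gamma$ times the number of positive ones, and the hypotheses whose positive scores have been read are rejected.

Hemerik's threshold $s^+$ uses the condition $(R^-\wedge R)/(R\vee1)>\gamma$ and gives the same rejections. Indeed, the two conditions agree where $R(t)\ge1$, and both rules reject nothing if the first score read is negative.

## 3 The shared-error assumption

**Assumption 1.** We have $T_j=\mu_j+W+\xi_j$ for $1\le j\le m$, where

1. $\xi_1,\dots,\xi_m$ are i.i.d. with a log-concave density that is symmetric about $0$;
2. $W$ is independent of the $\xi_j$, and its distribution is symmetric and unimodal about $0$ (an atom at $0$ is allowed).

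Under this assumption the $|Z_j|$ are almost surely distinct and nonzero.

**Example (Equicorrelation).** Normal statistics with equal variances and common correlation $\rho\in[0,1)$ satisfy Assumption 1.

**Example (A shared reference group).** Let $T_j=\bar Y_j-\bar Y_0$ be differences of group means, with all observations independent. Suppose that groups $1,\dots,m$ have equal sizes and a common symmetric log-concave error distribution, such as the normal, logistic, Laplace or uniform. The reference group may have any size and any symmetric unimodal errors. Assumption 1 then holds, because convolution preserves log-concavity (Prékopa, 1973) and symmetric unimodality (Wintner, 1938).

## 4 mFDP control for one-sided tests

**Theorem 4.1.** *Consider directional testing under Assumption 1. For every $m$, all $\mu_1,\dots,\mu_m$ and every $\gamma\in[0,1)$,*
$$\mathbb P\{FDP(s)\le\gamma\}\ge 1/2 .$$
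*Equality holds if $\mu_j=\delta_j$ for all $j$.*

**Remark.** The rejections do not change when all scores are divided by the same positive number, so a pooled standard error may be used. By conditioning, the theorem also holds when the whole error vector is multiplied by an independent positive random variable. This covers equicorrelated multivariate $t$ statistics.

The proof starts by passing to an oracle threshold. Let $A(t)=R(t)-V(t)$ and
$$K(t)=\Big\lfloor\frac{\gamma A(t)}{1-\gamma}\Big\rfloor+1,\qquad s^*=\sup\{t\ge0:R^-(t)\ge K(t)\}.$$
Then $FDP(t)>\gamma$ if and only if $V(t)\ge K(t)$. Boundaries of this kind, which depend only on the false hypotheses, are used by Lehmann and Romano (2005) and Hemerik (2025a). We need a comparison of the FDPs at the two final thresholds.

**Lemma 4.2.** *Suppose that the $|Z_j|$ are distinct and nonzero. If $FDP(s)>\gamma$, then $FDP(s^*)>\gamma$.*

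The rest of the proof fixes the $\xi_j$ and lets $W$ vary. The possible stopping points of the oracle are then the record times of a process built from the lower tail of the sample. We compare these with the records of a second process, built from the upper tail of the null statistics. Log-concavity makes order statistics more tightly spaced further out in a tail, so that records are more likely there. Unimodality of $W$ turns this comparison into the bound $1/2$.

## 5 Limits of the guarantee

We begin with a general bound. It combines the reflection argument of Hemerik (2025a) with conditioning on the sign of the shared error, a device also used by Zhang (2026, Theorem 2).

**Proposition 5.1.** *Under Assumption 1, in both directional and equivalence testing,*
$$\mathbb P\{\exists t\ge s:FDP(t)>\gamma\}\le3/4 .$$

### 5.1 Simultaneity over thresholds

When $W=0$, Hemerik's theorem allows the user to move to a stricter threshold after seeing the data. A shared error removes this guarantee.

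**Theorem 5.2.** *Consider directional testing with $\gamma=0.1$. There are normal statistics with equal variances and a common correlation $\rho\in(0,1)$ for which*
$$\mathbb P\{\exists t\ge s:FDP(t)>\gamma\}>1/2 .$$

### 5.2 Equivalence testing

In equivalence testing, a shared error moves statistics at one margin into the equivalence region and statistics at the other margin out of it. Here mFDP control itself fails, however small the positive correlation is.

**Theorem 5.3.** *Fix $\gamma,\rho\in(0,1)$. Consider equivalence testing with a common margin $\delta$ and normal statistics with unit variances and common correlation $\rho$. Then*
$$\sup_{m,\mu,\delta}\ \mathbb P\{FDP(s)>\gamma\}=3/4 .$$

### 5.3 The shape conditions

**Proposition 5.4.** *In directional testing, $\mathbb P\{FDP(s)>\gamma\}>1/2$ is possible in each of the following cases, with the rest of Assumption 1 retained:*

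*(a) $\gamma\in(0,1)$ is arbitrary, the $\xi_j$ are normal, and $W$ is symmetric but not unimodal;*

*(b) $\gamma=0.1$, $W$ is normal, and the density of the $\xi_j$ is symmetric but not log-concave.*

## 6 Discussion

For noninferiority comparisons with a shared reference, the procedure can be used as it stands, provided that Assumption 1 is reasonable. The guarantee concerns the reported set of rejections, and the probability includes the randomness of the reference group. It should not be extended to stricter thresholds chosen afterwards, or to equivalence hypotheses. For those purposes the flexible method of Hemerik, Solari and Goeman (2024), as adapted in Hemerik (2025a, Section 5.2), remains available.

Our counterexamples use many hypotheses or special means, and they do not indicate how large violations are in typical applications. Theorem 4.1 does not cover negative equicorrelation, unequal error variances or several shared factors.

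## Appendix A: Proofs of results

### A.1 Proof of Lemma 4.2

Write $c=\gamma A/(1-\gamma)$, so that $R^-\ge K$ means $R^->c$. Since $\gamma R=\gamma V+(1-\gamma)c$,
$$FDP(t)\le\gamma\ \Rightarrow\ \gamma R(t)\le c(t),\qquad FDP(t)>\gamma\ \Rightarrow\ \gamma R(t)\ge c(t).\tag{1}$$
All counts are nonincreasing right-continuous step functions. Hence $s$ and $s^*$, if positive, are jump points of $R^-$. As there are no ties, $V$ and $A$ are constant near such a point.

Suppose that $FDP(s^*)\le\gamma<FDP(s)$. If $s^*>0$, then just to its left $R^->c\ge\gamma R$. Thus $s\ge s^*$, which also holds if $s^*=0$. If $s>0$, then just to its left $R^->\gamma R\ge c$, so likewise $s^*\ge s$. Hence $s=s^*$, a contradiction. ∎

### A.2 Two auxiliary inequalities

We use the inequality of Harris (1960): two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance. We also need the following fact.

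**Lemma A.1.** *Let $(B_j,C_j)$ be finitely many independent pairs of indicator variables with $\mathbb EB_j\ge\mathbb EC_j$. Let $B=\sum B_j$ and $C=\sum C_j$. For integers $k'\le k$,*
$$\mathbb P(B<k',\,C<k)\le\mathbb P(B<k,\,C<k').$$

*Proof.* It suffices to show that $\mathbb P(B=p,C=q)\le\mathbb P(B=q,C=p)$ for $p<q$. Condition on which pairs equal $(0,0)$, which equal $(1,1)$, and which are discordant. Then $B+C$ is fixed, and $B-C$ is a sum of independent signs, each positive with probability at least $1/2$.

Each sign is a mixture of a fair sign and the constant $+1$. Given the mixture components, $B-C=e+S$, where $e\ge0$ is an integer and $S$ is a sum of fair signs. For $d=q-p$, symmetry and unimodality of the binomial distribution give $\mathbb P(S=-d-e)\le\mathbb P(S=d-e)$. ∎

### A.3 Proof of Theorem 4.1

If $\mu_j=\delta_j$ for all $j$, then $FDP(s)>\gamma$ exactly when the first score read is positive. This has probability $1/2$.

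For the inequality, we may assume that all $\delta_j=0$ and $\mathcal N\ne\emptyset$. We may also assume that the density $f$ of the $\xi_j$ is positive and continuous, and that $U=2W$ has a continuous density $\pi$. To see this, add independent $N(0,\epsilon^2)$ variables to $W$ and to every $\xi_j$, which preserves Assumption 1, and let $\epsilon\downarrow0$. The error event depends only on the signs of the scores and the order of their absolute values. Almost surely these are unchanged for small $\epsilon$.

Thus $\pi$ is even and nonincreasing on $[0,\infty]$, with $\pi(\infty)=0$. Let $\Pi$ be its distribution function. Let $\bar F(y)=\int_y^\infty f$, which is log-concave. Write $X_j=\mu_j+\xi_j$, $y_+=y\vee0$ and $y_-=(-y)\vee0$.

*Overview of the proof.* Step 1 constructs an exchangeable partner for each null $-X_j$. Step 2 expresses the conditional probability of $FDP(s^*)\le\gamma$ as an integral over levels $x$. Step 3 reduces the theorem to an inequality at a fixed level, which Steps 4 and 5 prove.

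**Step 1: exchangeable partners.** Let $j\in\mathcal N$. The density of $-X_j$ is $\ell_jf$, where $\ell_j(y)=f(y+\mu_j)/f(y)$. Since $\mu_j\le0$ and $f$ is log-concave, the continuous function $\ell_j$ is nondecreasing. Hence $\ell_j(y)=\nu_j([-\infty,y))$ for a measure $\nu_j$ on $[-\infty,\infty)$.

Enlarge the probability space with variables $L_j$ such that $(L_j,-X_j)$ has law
$$\mathbb 1(l<y)\,\nu_j(dl)\,f(y)\,dy.$$
These pairs are taken to be independent of each other, of the non-null $X_j$, and of $W$. Define $\hat X_j$ by
$$\bar F(\hat X_j)=\bar F(L_j)-\bar F(-X_j).$$
Given $L_j$, the ratio $\bar F(-X_j)/\bar F(L_j)$ is uniform on $(0,1)$. Consequently, given $L_j$:

- **(P1)** The pair $(-X_j,\hat X_j)$ is exchangeable, and each component has density $f$ truncated to $(L_j,\infty)$.
- **(P2)** $\hat X_j$ is an increasing function of $X_j$, and $\hat X_j\ge X_j$.

The last claim holds because $\bar F(\hat X_j)\le1-\bar F(-X_j)=\bar F(X_j)$. If $\mu_j=0$, then simply $L_j=-\infty$ and $\hat X_j=X_j$.

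**Step 2: integrating out the shared error.** For $x\in\mathbb R$, define
$$k(x)=\Big\lfloor\frac{\gamma\,|\{j\notin\mathcal N:X_j>x\}|}{1-\gamma}\Big\rfloor+1,\qquad G(x)=\mathbb 1\big(|\{j\in\mathcal N:X_j>x\}|<k(x)\big).$$
Then $K(t)=k(t-W)$, and $FDP(t)\le\gamma$ if and only if $G(t-W)=1$. Let
$$a(x)=\text{the }k(x)\text{-th largest of }(\hat X_j:j\in\mathcal N),$$
$$b(x)=(-x)\vee\big\{\text{the }k(x)\text{-th largest of }(-X_1,\dots,-X_m)\big\},$$
where an order statistic that does not exist equals $-\infty$. Put
$$\alpha(x)=a(x)-x,\quad\beta(x)=b(x)-x,\quad\bar\alpha(x)=\sup_{z\ge x}\alpha(z),\quad\bar\beta(x)=\sup_{z\ge x}\beta(z),$$
and define the record indicators $J=\mathbb 1(\alpha=\bar\alpha)$ and $I=\mathbb 1(\beta=\bar\beta)$.

As $x$ decreases, $\alpha$ rises at rate $1$ while it is finite, and $\beta$ rises at rate $1$ or $2$. The only exceptions are finitely many downward jumps. Hence $\bar\alpha$ and $\bar\beta$ are finite, continuous, piecewise linear and nonincreasing. Outside a finite set,
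$$|\bar\alpha'|=J,\qquad I\le|\bar\beta'|\le 2I.$$
Both functions tend to $-\infty$ as $x\to\infty$. Since $\beta(x)\ge-2x$, we have $\bar\beta(x)\to\infty$ as $x\to-\infty$.

With $x=t-W$, the inequality $Z_j<-t$ reads $-X_j>x+U$. So $\beta(x)>U$ holds exactly when $t<0$, or when $t\ge0$ and $R^-(t)\ge K(t)$. Therefore
$$s^*-W=\sup\{x:\beta(x)>U\}=\sup\{x:\bar\beta(x)>U\}.$$
Except for finitely many values of $U$, this is the unique solution of $\bar\beta(x)=U$. A change of variables gives
$$Q:=\mathbb P\{FDP(s^*)\le\gamma\mid X,L\}=\int_{\mathbb R}G\,\pi(\bar\beta)\,|\bar\beta'|\,dx .\tag{2}$$
By Lemma 4.2, it suffices to prove that $\mathbb EQ\ge1/2$.

**Step 3: a pathwise inequality.** Consider
$$\Psi=\Pi(\bar\beta_++\bar\alpha_-)-\Pi(\bar\beta_+).$$
This function tends to $0$ at $-\infty$ and to $1/2$ at $\infty$, so $\int\Psi'\,dx=1/2$. Almost everywhere,
$$\Psi'=\mathbb 1(\bar\beta>0)\,|\bar\beta'|\,\{\pi(\bar\beta)-\pi(\bar\beta+\bar\alpha_-)\}+J\,\mathbb 1(\bar\alpha<0)\,\pi(\bar\beta_++\bar\alpha_-).$$
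If $G(x)=0$, then $a(x)>x$ by (P2). In that case $\bar\alpha_-(x)=0$ and the first term vanishes. We may therefore multiply the first term by $G$, and obtain
$$G\,\pi(\bar\beta)|\bar\beta'|-\Psi'=G\,|\bar\beta'|\,\pi\big(\bar\beta+\bar\alpha_-\mathbb 1(\bar\beta>0)\big)-J\,\mathbb 1(\bar\alpha<0)\,\pi(\bar\beta_++\bar\alpha_-).\tag{3}$$

Define
$$g=\pi\big(\beta+\alpha_-\mathbb 1(\beta>0)\big),\qquad h=\mathbb 1(\alpha<0)\,\pi(\beta_++\alpha_-).$$
We have $\bar\alpha_-\le\alpha_-$ and $\bar\beta_+\ge\beta_+$. Also $\bar\beta=\beta$ where $I=1$, and $\bar\alpha=\alpha$ where $J=1$. By unimodality, the right-hand side of (3) is therefore at least $GIg-Jh$. Integration gives
$$Q\ge\frac12+\int GIg\,dx-\int Jh\,dx .$$
The last integral is bounded, being at most $\int\mathbb 1(\bar\alpha<0)\pi(\bar\alpha)|\bar\alpha'|\,dx\le1/2$. By Tonelli's theorem, it remains to show that for each fixed $x$,
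$$\mathbb E(GIg)\ge\mathbb E(Jh).\tag{4}$$

**Step 4: the probability of a record.** Fix $x$ and omit it from the notation. From now on, condition on all $L_j$ and on $X_j\vee x$ for all $j\notin\mathcal N$. The $X_j$ remain independent, and $k(\cdot)$ is now deterministic on $[x,\infty)$. Write $k=k(x)$. If $k>|\mathcal N|$, then $J=0$ and the conditional version of (4) is trivial. So assume $k\le|\mathcal N|$.

Say that a list of at most $k-1$ positive numbers *fits* if, for each $e\ge0$, fewer than $k(x+e)$ of its entries exceed $e$. Decreasing or deleting entries preserves this property. Let
$$S_a=\{j\in\mathcal N:\hat X_j>a\},\qquad S_b=\{j:-X_j>b\}.$$
Almost surely $|S_a|=k-1$ and $|S_b|\le k-1$.

By definition, $J=1$ means that $a(x+e)\le a+e$ for all $e\ge0$, and similarly for $I$. The term $-(x+e)$ in $b(x+e)$ never exceeds $b+e$. Thus
$$J=1\iff(\hat X_j-a:j\in S_a)\text{ fits},\qquad I=1\iff(-X_j-b:j\in S_b)\text{ fits}.$$

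Let $L_{(1)},\dots,L_{(k-1)}$ be the $k-1$ largest $L_j$. For $z\in\mathbb R$, let $r(z)$ be the probability that $(D_1,\dots,D_{k-1})$ fits, where the $D_i$ are independent and
$$\mathbb P(D_i>d)=1\wedge\frac{\bar F(z+d)}{\bar F(z\vee L_{(i)})},\qquad d\ge0 .$$
The fraction equals the maximum of $\bar F(z+d)/\bar F(z)$ and $\bar F(z+d)/\bar F(L_{(i)})$. Both are nonincreasing in $z$, the first by log-concavity. Hence **$r$ is nondecreasing**. We claim that
$$\mathbb E(Jh)\le\mathbb E\{r(a)h\},\qquad\mathbb E(GIg)\ge\mathbb E\{r(b)Gg\}.\tag{5}$$

*First inequality.* Condition further on $S_a$ and on all $X_j$ with $j\notin S_a$. This determines $a=\max\{\hat X_j:j\in\mathcal N\setminus S_a\}$. The $\hat X_j$ with $j\in S_a$ are now independent, with density $f$ truncated to $(a\vee L_j,\infty)$.

Every $j\in\mathcal N$ with $L_j\ge a$ lies in $S_a$. So the numbers $a\vee L_j$, $j\in S_a$, are a rearrangement of the $a\vee L_{(i)}$. The conditional mean of $J$ is therefore $r(a)$.

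As a function of the remaining $X_j$, the indicator $J$ is nonincreasing by (P2). The function $h$ is nondecreasing, because $\alpha$ is fixed and $\beta$ is nonincreasing. Harris's inequality gives the claim.

*Second inequality.* Condition instead on $S_b$ and on all $X_j$ with $j\notin S_b$. This determines
$$b=(-x)\vee\max_{j\notin S_b}(-X_j).$$
The only restriction on the remaining variables is that each $-X_j$ exceeds $b$, so they are independent. This restriction implies $X_j<x$. It therefore subsumes the earlier conditioning on $X_j\vee x$, and $G$ is determined.

Every $j\in\mathcal N$ with $L_j>b$ lies in $S_b$. Its excess $-X_j-b$ is distributed as the corresponding $D_i$, with $z=b$. For the other null members of $S_b$, the excess has survival function $\bar F(b+d)/\bar F(b)$, which is that of the remaining $D_i$. For a non-null member we have $\mu_j>0$, so the survival function of the excess is
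$$\frac{\bar F(b+\mu_j+d)}{\bar F(b+\mu_j)}\le\frac{\bar F(b+d)}{\bar F(b)} .$$
The list of excesses is thus stochastically dominated by a sublist of $(D_1,\dots,D_{k-1})$. Hence the conditional mean of $I$ is at least $r(b)$.

The indicator $I$ is nondecreasing in the remaining $X_j$. So is $g$, because $\beta$ is fixed and $\alpha$ is nondecreasing by (P2). Harris's inequality completes the proof of (5).

**Step 5: comparing the two tails.** By (5), we need $\mathbb E\{r(b)Gg\}\ge\mathbb E\{r(a)h\}$. On $\{a\ge x\}$ we have $h=0$. On $\{a<x\}$ we have $G=1$, by (P2). On $\{a<x<b\}$ we have $g=h$ and $r(b)\ge r(a)$. Only the event
$$E=\{a<x,\ b\le x\}$$
remains. It is empty if $x<0$, since $b\ge-x$. So let $x\ge0$.

On $E$ we have $r(b)Gg=\phi(b)$ and $r(a)h=\phi(a)$, where $\phi(z)=r(z)\pi(z-x)$. This function is nondecreasing on $(-\infty,x]$. It thus suffices to prove that $b$ is stochastically larger than $a$ on $E$:
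$$\mathbb P(E,\ b\le z)\le\mathbb P(E,\ a\le z)\qquad\text{for all }z<x.\tag{6}$$

Condition on all non-null $X_j$, and put
$$k'=k-|\{j\notin\mathcal N:-X_j>x\}|,$$
$$M(y)=|\{j\in\mathcal N:-X_j>y\}|,\qquad\hat M(y)=|\{j\in\mathcal N:\hat X_j>y\}|.$$
Then
$$\begin{aligned}
\mathbb P(E,\ b\le z)&\le\mathbb P\{M(z)<k',\ \hat M(x)<k\}\\
&\le\mathbb P\{M(z)<k,\ \hat M(x)<k'\}\\
&=\mathbb P\{\hat M(z)<k,\ M(x)<k'\}\\
&=\mathbb P(E,\ a\le z).
\end{aligned}$$
The first line holds because $b\le z$ forces fewer than $k$ of all the $-X_j$ to exceed $z$. The second is Lemma A.1 for the pairs $(\mathbb 1(-X_j>z),\mathbb 1(\hat X_j>x))$, whose means are ordered by (P1). The third is the exchangeability in (P1). The last uses $-x\le x$.

This proves (6), hence (4), and hence the theorem. ∎

### A.4 Proof of Proposition 5.1

First suppose that the non-null scores are fixed and that $Z_j\le Z_j^*$ for $j\in\mathcal N$, where the unordered collection $\{Z_j^*\}$ has the same law as $\{-Z_j^*\}$. Define
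$$t_\pm=\sup\big\{t\ge0:|\{j\in\mathcal N:\pm Z_j^*>t\}|\ge K(t)\big\},\qquad t_1=\sup\{t\ge0:FDP(t)>\gamma\}.$$
Then $t_1\le t_+$ and $t_-\le s^*$.

If $FDP(t)>\gamma$ for some $t\ge s$, right-continuity gives $t_1>s$. For $t\ge t_1$, (1) then gives $R^-(t)\le\gamma R(t)\le c(t)<K(t)$. Since $V$ jumps at $t_1$, both $R^-$ and $K$ are constant near $t_1$, and so $s^*<t_1$. Thus $t_-<t_+$, which by symmetry has probability at most $1/2$.

In directional testing, this applies given $W=w\le0$ and the non-null scores, with $Z_j^*=\xi_j$.

In equivalence testing, call a true hypothesis *left* if $\mu_j\le-\delta_j$ and *right* otherwise. By symmetry, assume that there are at least as many left as right ones. Given $W=w\le0$, left scores are at most $w+\xi_j$ and right scores are at most $-w-\xi_j$. Match each right hypothesis with a distinct left one. Use these bounds as $Z_j^*$ for the matched hypotheses, and $Z_j^*=\xi_j$ for the rest. The resulting collection has the required symmetry.

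In both settings, the error probability is therefore at most $\frac12\mathbb P(W\le0)+\mathbb P(W>0)\le3/4$. ∎

### A.5 Proof of Theorem 5.2

Let the $\xi_j$ be standard normal, with survival function $\bar\Phi$, and define $t_n$ by $n\bar\Phi(t_n)=1$. Set all $\delta_j=0$. Take $n$ null means equal to $0$, and $\lceil9ne^{-\sqrt{t_n}}\rceil$ non-null means equal to $t_n^{-1/2}$. Let $W=Y/(2t_n)$ with $Y\sim N(0,\tau^2)$.

Condition on $Y=y$ and let $n\to\infty$. By Mills' ratio, the expected numbers of scores with absolute value above $t_n+z/t_n$ have the following limits.

| Null, positive | Non-null, positive | Null, negative | Non-null, negative |
|---|---|---|---|
| $e^{y/2-z}$ | $9e^{y/2-z}$ | $e^{-y/2-z}$ | $0$ |

The corresponding point processes converge to independent Poisson processes (see Resnick, 1987, Chapter 3), whose intensities are proportional. So the types of any fixed number of leading scores are asymptotically i.i.d. In the limit, a score is positive with probability $1/(1+\theta)$, where $\theta=e^{-y}/10$. Each positive score is null with probability $0.1$, independently of the signs.

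Run the procedure on this infinite limiting sequence, and let $R_\infty\le\infty$ be the number of rejections. Let $N$ be the first $r$ such that more than $r/10$ of the first $r$ positive scores are null. Then $N$ is independent of $(Y,R_\infty)$. It is finite almost surely, being the first time that a nondegenerate mean-zero random walk is positive.

The event $\{R_\infty\ge N\}$ is an increasing union of events that depend on finitely many types, each of which forces $FDP(t)>0.1$ for some $t\ge s$. So the limit inferior of the probability in the theorem is at least
$$p_\tau=\mathbb P(R_\infty\ge1)-\sum_{r\ge1}\mathbb P(N>r)\,\mathbb P(R_\infty=r).$$

Write $r=10l+i$ with $0\le i\le9$. By the ballot theorem (Takács, 1967), there are $\frac{i+1}{r+1}\binom{r+l}{l}$ orderings of $r$ plus signs and $l$ minus signs in which every initial segment has at least ten times as many plus as minus signs. Hence, for $r\ge1$,
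$$\int_{\mathbb R}\mathbb P(R_\infty=r\mid Y=y)\,dy=\frac{i+1}{r+1}\binom{r+l}{l}\int_0^\infty\frac{\theta^{l}\,d\theta}{(1+\theta)^{r+l+1}}=\frac{i+1}{r(r+1)}=:w_r .$$
Further,
$$\mathbb P(R_\infty\ge1)-\frac12=\mathbb E\Big\{\frac1{1+e^{-Y}/10}-\frac1{1+e^{-Y}}\Big\},$$
and the nonnegative function in braces has Lebesgue integral $\log10$. By monotone convergence,
$$\lim_{\tau\to\infty}\sqrt{2\pi}\,\tau\,(p_\tau-\tfrac12)=\log10-\sum_{r\ge1}w_r\,\mathbb P(N>r).$$

For $r\le9$, we have $w_r=1/r$ and $\mathbb P(N>r)=0.9^r$. For $r\ge10$, we have $\mathbb P(N>r)\le0.9^9$. Within each block of ten values of $r$, the factor $i+1$ increases and has mean $5.5$, while $1/\{r(r+1)\}$ decreases. So $\sum_{r\ge10}w_r\le5.5/10$. The limit is therefore at least
$$\log10-\sum_{r=1}^9\frac{0.9^r}{r}-0.55\cdot0.9^9>2.3025-2.0839-0.2131>0 .$$
Choose $\tau$ large and then $n$ large. ∎

### A.6 Proof of Theorem 5.3

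The upper bound is Proposition 5.1. For the lower bound, rescale so that $\xi_j\sim N(0,1)$ and $W\sim N(0,\rho/(1-\rho))$.

Fix $p\in(1/2,1)$ and $c>0$, and let $n_1=\lceil c/\bar\Phi(c)\rceil$. With $t_n$ as above, take $\delta=n$ and the following means:

- $\lfloor pn\rfloor$ null means equal to $-\delta$;
- $n-\lfloor pn\rfloor$ null means equal to $\delta$;
- $n_1$ non-null means equal to $-\delta+t_n-c$.

With probability tending to $1$ as $n\to\infty$, every $T_j$ has the sign of its mean. The scores in the three groups are then $W+\xi_j$, $-(W+\xi_j)$ and $t_n-c+W+\xi_j$.

Condition on $W=w\ne0$, and fix an integer $l>2\gamma n_1/(1-\gamma)$. The $l$ largest null values of $|w+\xi_j|$ equal $t_n+|w|+o_P(1)$, and their indices form a uniform sample. With probability tending to $1$, all these $w+\xi_j$ have the sign of $w$. In the limit, the procedure thus first reads
$$N\sim\mathrm{Bin}\big(n_1,\bar\Phi(c+|w|-w)\big)$$
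positive non-null scores. It then reads $l$ null scores whose signs are i.i.d. and independent of $N$. These signs are positive with probability $p$ if $w>0$, and $1-p$ if $w<0$.

If the procedure does not stop within these scores, it rejects at least $l/2$ true and at most $n_1$ false hypotheses. Then $FDP(s)>\gamma$ by the choice of $l$. If it does stop, it errs in each of the following situations.

- *$N=0$ and the first null sign is positive.* Then $FDP(s)=1$.
- *Every initial segment of more than $\gamma N$ null signs has at least as many plus as minus signs.* At the stop, the number of minus signs read exceeds $\gamma R(s)\ge\gamma N$. Hence $V(s)>\gamma R(s)$.

Now let $c\to\infty$. For $w<0$ we have $\mathbb P(N=0)\to1$, so the probability of the first situation tends to $1-p$. For $w>0$ we have $N\to\infty$ in probability. By the strong law of large numbers, the probability of the second situation then tends to $1$.

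By Fatou's lemma, the supremum is at least $\{(1-p)+1\}/2$. Let $p\downarrow1/2$. ∎

### A.7 Proof of Proposition 5.4

In both parts, all $\delta_j=0$ and there are $n$ null means equal to $0$.

*Part (a).* Choose $n_1$ with $\gamma(n_1-100)\ge100$, and then $n$ with $n-100>\gamma(n+n_1)$. Let $\xi_j\sim N(0,1)$, and let $W=\pm w$ with equal probabilities, where $w>2$. Take $n_1$ non-null means equal to $w$.

Suppose that $W=w$, that all $\xi_j>-2.5w$, and that at most $100$ of the $|\xi_j|$ exceed $w/5$. There are then at most $100$ negative scores, all above $-1.5w$, while at least $n_1-100$ scores are at least $1.8w$. So $s=0$ and $V(0)\ge n-100$, which gives $FDP(s)>\gamma$. As $w\to\infty$, these conditions on the $\xi_j$ fail with probability at most
$$m\bar\Phi(2.5w)+\binom m{101}\{2\bar\Phi(w/5)\}^{101}=O(e^{-2.02w^2}).$$

Suppose instead that $W=-w$, that one specified null error exceeds $2w+1$, and that all other errors lie in $(-1,1)$. The first score read is then null and positive, and the second is negative, so $FDP(s)=1$. These conditions on the $\xi_j$ have probability $e^{-2w^2+O(w)}$.

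For large $w$, the two conditional error probabilities therefore sum to more than $1$.

*Part (b).* Take ten non-null means equal to $2$, and let $U=2W\sim N(0,\tau^2)$. Let $\xi_j$ equal each of $\pm4$ with probability $\lambda/n$, each of $\pm1$ with probability $1/n$, and $0$ otherwise.

Let $a_1\ge a_2$ be the two largest null errors, and $b_1\ge b_2$ the two largest negated null errors. As $n\to\infty$, with probability tending to $1$, these four numbers are nonnegative and all non-null errors vanish. The numbers of null errors equal to $4,-4,1,-1$ become independent Poisson variables with means $\lambda,\lambda,1,1$.

Rejecting two true hypotheses gives $FDP(s)\ge2/12>0.1$. Hence each of the following disjoint events forces an error, also after any sufficiently small perturbation of the scores.

- *$2<b_1-U<a_1$.* A positive null score precedes the first negative score, which precedes all non-null scores. If the procedure stops there, $FDP(s)=1$. Otherwise it has already rejected ten true hypotheses.
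- *$U>D:=(b_1-2)\vee(b_2-a_2)$.* The ten non-null scores are positive and precede all negative scores, so the procedure cannot stop at the first negative score. Two positive null scores precede any second negative score.

Let $p_\tau$ be the limiting probability of the union. The first event confines $U$ to a bounded interval of length $(a_1-2)_+$, and $D$ is bounded. Therefore
$$\lim_{\tau\to\infty}\sqrt{2\pi}\,\tau\,(p_\tau-\tfrac12)=\mathbb E(a_1-2)_+-\mathbb ED .$$

As $\lambda\downarrow0$, we have $\mathbb E(a_1-2)_+=2\lambda+O(\lambda^2)$. Since $\mathbb E(b_2-a_2)=0$, we have $\mathbb ED=\mathbb E(b_1-b_2+a_2-2)_+$. Up to $O(\lambda^2)$, only the case of one error $-4$ and no error $4$ contributes. In that case $b_1=4$, and $b_2,a_2$ are indicators with means $1-e^{-1}$ and $1-2e^{-1}$. So $\mathbb ED=(2-e^{-1})\lambda+O(\lambda^2)$, and the limit equals $\lambda/e+O(\lambda^2)$.

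Choose $\lambda$ small, then $\tau$ large, then $n$ large. Finally, add i.i.d. normal noise of sufficiently small variance to the $\xi_j$, so that they have a density. ∎
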